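# Convex Sets or Unions of Subspaces: A Dichotomy for Chasing Affine Preimages of Semialgebraic Sets

Claude

*Autonomous unpublished manuscript*

**Abstract.** Fix a finite family $\Gamma$ of closed semialgebraic sets, each lying in a space of dimension less than $d$. An online player in $\mathbb{R}^d$ must enter a sequence of affine preimages of members of $\Gamma$, and pays the distance it travels. We show that a competitive algorithm exists exactly when all members of $\Gamma$ are convex, or all are finite unions of affine subspaces. The convex case is known. For the second case we give a deterministic algorithm, and in every other case we rule out even randomized algorithms. We also prove a dichotomy for cost functions. For a class of nonnegative lower semicontinuous convex functions that is closed under scaling and affine substitution, either the class satisfies a uniform doubling condition and minima of $k$ members can be chased for every $k$, or minima of two members cannot be chased. Our competitive ratios are very large, and we make no claim about running time.

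## 1 Introduction

This paper is about two online problems in $\mathbb{R}^d$ with the Euclidean distance $\rho$. In both, the algorithm starts at the origin $p_0$ and answers the $i$th request with a point $p_i$ before it sees the next request. A *flat* is a nonempty affine subspace.

**$\Gamma$ Chasing:** Here $\Gamma$ is a fixed family of closed sets, each in some $\mathbb{R}^n$. A request is a nonempty set $\mathcal{F}_i=\{x\in\mathbb{R}^d : A(x)\in Q\}$, where $Q\in\Gamma$ and $A$ is any affine map. The algorithm must choose $p_i\in\mathcal{F}_i$, and it pays $\sum_i\rho(p_{i-1},p_i)$. The set $Q=[0,\infty)$ gives half-space chasing, and $Q=\{0\}$ gives hyperplane chasing. The set $Q=\{y\in\mathbb{R}^k: y_1\cdots y_k=0\}$ gives unions of $k$ hyperplanes.

**Min-Convex Optimization:** Here $\Gamma$ is a fixed family of lower semicontinuous convex functions $\mathbb{R}^d\to[0,\infty]$, and $k$ is a fixed integer. A request is a function
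$$F_i(x)=\min_{1\le j\le k}\lambda_j\, g_j(A_j(x))$$
that is not identically infinite, where $g_j\in\Gamma$, $\lambda_j>0$, and $A_j:\mathbb{R}^d\to\mathbb{R}^d$ is affine. The algorithm pays $\sum_i\big(\rho(p_{i-1},p_i)+F_i(p_i)\big)$.

An algorithm is *competitive* if, for some $c$, its expected cost on every input is at most $c\cdot\mathrm{Opt}$ plus a constant, where $\mathrm{Opt}$ is the offline optimum. We ask which families $\Gamma$ admit such an algorithm.

### 1.1 The History

**Convex Requests:** Friedman and Linial [15] introduced convex body chasing, solved it in the plane, and raised the same question for general families of sets. Antoniadis et al. [1] gave a $2^{O(d)}$-competitive algorithm for subspaces by an induction on the dimension that passes through cost functions. They also pointed out that the $k$-server and CNN problems are chasing problems with nonconvex requests. Their paper is our starting point. All convex sets were shown to be chaseable in [7]. The ratio was reduced to $O(d)$ in [3, 18], for both sets and functions, and this order is optimal [12]. For flats of bounded dimension the ratio does not depend on $d$ [2].

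**Nonconvex Requests:** Sets of $k$ points can be chased in any metric space [10, 14]. The CNN problem [16] requests the union of a horizontal and a vertical line, and was shown to be competitive in [19]. Two recent preprints [20, 21] give competitive algorithms for the generalized $k$-server problem for every $k$. This covers unions of $k$ hyperplanes in $\mathbb{R}^k$, one orthogonal to each axis. For $k$ servers facing requests of $w$ points [11], competitive algorithms are reported in [13] to be known only on uniform metrics.

Bubeck, Rabani and Sellke [8] showed that unions of two intervals cannot be chased, and deduced that two servers cannot chase convex bodies in the plane. They gave multiserver algorithms for costs that grow in a controlled way around a single point. Batches of point requests are treated in [13].

**Dichotomies:** Classifying a problem by its allowed constraint types goes back to Schaefer [17]. For the computational complexity of semialgebraic constraints, the role of convexity is studied in [5].

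### 1.2 Our Results

Our main theorem says that, in this setting, convexity and unions of subspaces are the only two sources of competitiveness.

**Theorem 1.** *Let $\Gamma$ be a finite family of closed semialgebraic sets, each lying in a space of dimension less than $d$. If all members of $\Gamma$ are convex, or all are finite unions of flats, then $\Gamma$ Chasing in $\mathbb{R}^d$ has a deterministic competitive algorithm. Otherwise it has no competitive algorithm, even a randomized one against an oblivious adversary.*

For $\kappa\ge1$, call $g$ *$\kappa$-doubling* if $g(2y-x)\le\kappa\max\{g(x),g(y)\}$ for all $x,y$. The function that is $0$ on a flat and $\infty$ elsewhere is $1$-doubling. The functions $\|A(x)\|^p$ with $p\ge1$, and the nonnegative convex polynomials of degree at most $p$, are $\kappa$-doubling with $\kappa$ depending only on $p$.

**Theorem 2.** *Let $\Gamma$ be any family of lower semicontinuous convex functions $\mathbb{R}^d\to[0,\infty]$. If all its members are $\kappa$-doubling for a common $\kappa$, then for every $k$ Min-Convex Optimization has a deterministic algorithm whose ratio depends only on $d$, $k$ and $\kappa$. Otherwise no randomized algorithm is competitive for $k=2$.*

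So a minimum of $k$ squared losses can be chased, while a minimum of two hinge losses cannot.

In Section 2 we state one upper bound, Theorem 3, that contains the new algorithms of both theorems, and we reduce it to a search game. It also covers unions of $k$ flats of bounded dimension in any Euclidean space, online mixed linear regression with movement costs, and $k$ servers with $w$-point requests in arbitrary metric spaces. The last case includes generalized $k$-server, for which the credit belongs to [20, 21].

In Section 3 we prove the geometric fact behind the algorithm: many well separated cheap solutions, suitably placed, can be merged into a cheap (relaxed) solution with one coordinate frozen. In Section 4 we use this to win the search game. As in [1] the induction is on the dimension, but the inductive step is different. In Section 5 we prove the lower bounds by reducing from the two-interval problem of [8].

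The ratios come from repeated use of Ramsey's theorem, and we do not try to estimate them.

## 2 Reductions

In this section we state the general upper bound, reduce it to a game in Lemma 2, and list its consequences in Corollary 1.

**Spaces and Hulls:** In Sections 2–4 we work in $S=\mathbb{R}^d\times X_1\times\dots\times X_{D-d}$, where the $X_i$ are arbitrary metric spaces. A point has $D$ coordinates, of which $d$ are *real* and the rest are *metric*. We write $\rho_\xi$ for the distance in coordinate $\xi$, and take $\rho=\max_\xi\rho_\xi$. Passing to the Euclidean or the sum distance changes ratios by a factor of at most $D$. Closed balls are written $B(x,r)$. The *slice* $S_\xi(a)=\{x: x_\xi=a_\xi\}$ is a space of the same kind with $D-1$ coordinates.

For a finite nonempty family of points $Z=(z_j)$ and $C\ge1$, the *hull* $H_C(Z)$ consists of the points $q$ such that:

- the real part of $q$ is an affine combination of the real parts of the $z_j$, with coefficients satisfying $\sum_j|\alpha_j|\le C$, and
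- $\rho_\xi(q,w)\le C\max_j\rho_\xi(z_j,w)$ for every metric coordinate $\xi$ and every $w\in S$.

Fix $k$ and $\gamma\ge1$. A function $g:S\to[0,\infty]$ is *tame* if $g(q)\le\gamma C^\gamma\max_j g(z_j)$ whenever $q\in H_C(Z)$. A function is *admissible* if it is a finite sum of functions, each of which is a minimum of at most $k$ tame functions. Admissibility is preserved by positive scaling and by restriction to a slice.

**Theorem 3.** *For all $D,k,\gamma$ there is a $c$ with the following property. For every $S$ with $D$ coordinates, every starting point and every $h>0$, some deterministic online algorithm pays at most $c\cdot\mathrm{Opt}+4h(n+1)$ on every sequence of $n$ admissible functions, none identically infinite. If $S=\mathbb{R}^d$ and the functions are lower semicontinuous, then $h=0$ is possible.*

**The Search Game:** In round $t$ a searcher picks a point $x_t\in S$. An adversary then reveals an admissible function $f_t$ with $f_t\ge1$ on $B(x_t,1)$. The searcher wants to travel little while forcing every offline path to be expensive. For the induction we need the searcher to defeat a relaxation of offline paths, which we now define.

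Let $I$ be an interval of rounds, and let $\mu=(\mu_t)_{t\in I}$ be nonnegative reals. Write $\mu(J)=\sum_{t\in J}\mu_t$, and for $s\le t$ write $\mu(s,t)=\mu(t,s)=\sum_{s<u\le t}\mu_u$. For $t\in I$ define
$$G_0(t)=\{x:\min\{1,f_t(x)\}\le\mu_t\},$$
$$G_{l+1}(t)=\{x: B(x,\mu(s,t))\text{ meets }G_l(s)\text{ for every }s\in I\}.$$
So from $G_l(t)$ one can make $l$ successive jumps in time, each paid for by $\mu$, and end at a point of small function value. A point $z$ is *$(l,m)$-cheap on $I$* if, for some $\mu$ with $\mu(I)\le m$, the ball $B(z,m)$ meets $G_l(t)$ for every $t\in I$.

**Lemma 1.**

(a) *Cheapness is preserved by decreasing $l$, increasing $m$, or shrinking $I$. If $z$ is $(l,m)$-cheap, then any $z'$ is $(l,m+\rho(z,z'))$-cheap.*

(b) *If the length of a path $(z_t)_{t\in I}$ plus $\sum_t f_t(z_t)$ is at most $m$, then each $z_t$ is $(l,m)$-cheap on $I$ for every $l$.*

(c) *If $m<1$ and $z$ is $(0,m)$-cheap on $\{t\}$, then $\rho(z,x_t)>1-m$.*

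(d) *Let $z_j$ be $(l_j+1,m_j)$-cheap on $I$ for $j=1,\dots,v$, with $m_j>0$, and let $I'$ be a subinterval of $I$. Then there are $t\in I'$ and points $z_j'\in B(z_j,m_j)$ such that $z_j'$ is $(l_j,\,3vm_j|J|/|I'|)$-cheap on every interval $J$ with $t\in J\subseteq I$.*

*Proof.* Taking $s=t$ shows that $G_{l+1}(t)\subseteq G_l(t)$. By induction on $l$, restricting $\mu$ to a subinterval can only enlarge the sets $G_l(t)$. This gives (a). For (b), let $\mu_t$ be the cost of the path in round $t$. Then $z_t\in G_l(t)$ for all $l$, by induction. For (c), the set $G_0(t)$ misses $B(x_t,1)$.

Part (d) is the Hardy–Littlewood maximal inequality. Let $\mu^j$ and $G^j_l$ certify that $z_j$ is cheap. Call an interval $J\subseteq I$ heavy for $j$ if $\mu^j(J)>3vm_j|J|/|I'|$. A minimal subfamily of the heavy intervals with the same union covers each round at most twice. So this union has at most $2|I'|/(3v)$ rounds. Hence some $t\in I'$ lies in no heavy interval for any $j$. Choose $z_j'\in G^j_{l_j+1}(t)\cap B(z_j,m_j)$. If $t\in J\subseteq I$, then $B(z_j',\mu^j(J))$ meets $G^j_{l_j}(s)$ for every $s\in J$, which proves the claim. □

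**Theorem 4.** *For all $D,k,\gamma$ there are $L$ and $\varepsilon\in(0,1]$ with the following property. For every $S$ with $D$ coordinates, every $a\in S$ and every integer $T\ge1$, the searcher has a strategy for $T$ rounds that starts from $a$, travels at most $T$, and leaves no point of $B(a,\varepsilon T)$ that is $(L,\varepsilon T)$-cheap on these rounds.*

We prove this theorem in Section 4. The reduction below feeds fractions of each request to a simulated player, in the spirit of [1, 8]. As in [13], it then outputs a good point of the simulated trajectory.

**Lemma 2.** *Theorem 4 implies Theorem 3, with $c=16/\varepsilon$.*

*Proof.* Rescale distances and function values so that $h=1$. This does not affect hulls.

**Algorithm:** We simulate the searcher in phases with $T=1,2,4,\dots$, returning it to $p_0$ after each phase. When a request $F$ arrives, do the following for $i=0,1,\dots$. Let $x^i$ be the point that the searcher has picked for its next round, and let
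$$v_i=\min\Big\{2^{i+2},\ \inf_{B(x^i,1)}F\Big\}.$$
If $\sum_{l\le i}1/v_l\le1$, play the round with the function $F/v_i$ and continue. Otherwise stop, having played $i$ rounds. (We read $1/0$ as $\infty$.)

The terms with $v_l=2^{l+2}$ contribute at most $1/2$ to the sum. So on stopping, some $l\le i$ has $\inf_{B(x^l,1)}F<2(i+1)$. Answer with a point $p\in B(x^l,1)$ such that $F(p)<2(i+1)$.

**Analysis:** The functions played on behalf of $F$ sum to at most $F$. So an offline solution of cost $V$ gives a path through the rounds that costs at most $V$ and stays in $B(p_0,V)$. By Lemma 1(b) and Theorem 4, a phase of length $T$ can be completed only if $\mathrm{Opt}\ge\varepsilon T$. In particular the loop always stops, and the phases that have begun have total length $\Theta\le1+4\,\mathrm{Opt}/\varepsilon$.

The searcher travels at most $2\Theta$, and our answers lie within distance $1$ of its trajectory, in order. So our movement cost and our function cost are each at most $2\Theta+2n$. This gives the stated bound.

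To reach $h=0$, fix a nonprincipal ultrafilter on $h=1,\frac12,\frac13,\dots$. For a fixed input prefix the answers of these algorithms are bounded, so in $\mathbb{R}^d$ they have a limit along the ultrafilter. Answer with this limit, which depends only on the prefix. By lower semicontinuity the cost is at most $c\cdot\mathrm{Opt}$. □

**Corollary 1.** *The following problems have deterministic competitive algorithms with no additive constant.*

(a) *Chasing finite sums of minima of $k$ lower semicontinuous $\kappa$-doubling convex functions $\mathbb{R}^d\to[0,\infty]$, with ratio depending only on $d,k,\kappa$.*

(b) *Chasing unions of $k$ flats of dimension at most $m$ in any Euclidean space, with ratio depending only on $k,m$.*

(c) *Moving $k$ servers, each in its own metric space, when a request offers at most $w$ points to each server and some server must go to a point offered to it, with ratio depending only on $k,w$.*

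*Proof.* For (a), let $g$ be convex and $\kappa$-doubling. Any $q\in H_C(Z)$ has the form $x+\lambda(y-x)$, with $x,y$ in the convex hull of $Z$ and $1\le\lambda\le C$. By induction, $g(x+2^i(y-x))\le\kappa^i\max_Zg$. By convexity, $g(q)\le\kappa^{\lceil\log_2C\rceil}\max_Zg$. So $g$ is tame with $\gamma=\kappa$.

For (b) we use the dimension reduction of [2, 15]. Let $E_i$ be the affine hull of the $i$th request, and let $E_0=\{p_0\}$. Given an isometric embedding of $E_{i-1}$ into $\mathbb{R}^{2k(m+1)}$, extend it to the affine hull of $E_{i-1}\cup E_i$, and then restrict it to $E_i$. This preserves the cost of every feasible solution, so (a) applies with $\kappa=1$.

For (c), the function that is $0$ on a slice and $\infty$ elsewhere is tame, and a request is a minimum of at most $kw$ such functions. Make each algorithm of Theorem 3 lazy, so that it moves only one server, and only to an offered point. This does not increase the total distance. Only finitely many positions are then possible after each prefix, so the limit in Lemma 2 exists. □

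Part (a) gives the positive half of Theorem 2. An affine preimage of a union of $k$ flats is a union of at most $k$ flats, and an affine preimage of a convex set is convex. So (b), together with the $O(d)$-competitive algorithms for convex sets [3, 18], gives the positive half of Theorem 1.

Part (a) also covers mixed linear regression. There the state is $(w_1,\dots,w_k)$, and a batch of data $(a_i,y_i)$ of any size costs $\sum_i\min_j(\langle a_i,w_j\rangle-y_i)^2$.

## 3 Merging Cheap Points

In this section we collect basic facts about hulls in Lemma 3, find a point common to many hulls in Lemma 4, and merge cheap points in Lemma 5. Let $D\ge1$ and $R=2D+2$.

**Lemma 3.**

(a) *$H_C(Z)$ contains $Z$, and grows with $Z$ and $C$. If $Y\subseteq H_C(Z)$, then $H_{C'}(Y)\subseteq H_{CC'}(Z)$.*

(b) *If $Z\subseteq B(x,r)$, then $H_C(Z)\subseteq B(x,Cr)$. If $Z$ lies in a slice, then so does $H_C(Z)$.*

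(c) *Let $q\in H_C(Z)$, and let $Z'$ arise by moving each point of $Z$ by at most $m$. Then $H_{3C}(Z')$ meets $B(q,2Cm)$.*

(d) *Let $q\in H_C(Z)$ and $y,y'\in Z$, with $0<\rho(y,y')\le2\rho_\xi(y,y')$ and $\rho(q,a)\le C\rho(y,y')$. Then $H_{5C}(Z)\cap S_\xi(a)$ has a point within $2\rho(q,a)$ of $q$.*

(e) *Among any $R$ points, one lies in the hull $H_R$ of the others.*

(f) *For any $z_1,\dots,z_R$ there is a cut $i<R$ such that $H_R(z_1,\dots,z_i)$ meets $H_R(z_{i+1},\dots,z_R)$.*

*Proof.* Parts (a) and (b) follow directly from the definition. A hull is a product, so we may treat the real part and each metric coordinate separately. We repeatedly use that $\max_j\rho_\xi(z_j,w)$ is at least half the diameter of $Z$ in coordinate $\xi$.

For (c), keep the coefficients in the real part. In a metric coordinate where $Z'$ has diameter at least $m$, keep $q_\xi$, since
$$\rho_\xi(q,w)\le C\big(m+\max_j\rho_\xi(z_j',w)\big)\le3C\max_j\rho_\xi(z_j',w).$$
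In any other metric coordinate use the coordinate of $z_1'$. Taking $w=z_1'$ shows that it is within $2Cm$ of $q_\xi$.

For (d), suppose first that $\xi$ is real. Add to the real part of $q$ the multiple $\lambda(y-y')$ that makes coordinate $\xi$ equal to $a_\xi$. Then $|\lambda|\le2\rho(q,a)/\rho(y,y')\le2C$, which gives both bounds. If $\xi$ is metric, replace $q_\xi$ by $a_\xi$, and note that $\rho_\xi(a,w)\le2C\rho_\xi(y,y')+\rho_\xi(q,w)\le5C\max_j\rho_\xi(z_j,w)$.

For (e), the real parts of any $d+2$ points satisfy an affine dependence, which we can solve for a point with the largest absolute coefficient. So at most $d+1$ points fail in the real part. In a metric coordinate, every point outside a fixed diametral pair satisfies the hull condition with constant $3$. In total at most $d+1+2(D-d)<R$ points fail.

For (f), suppose that $d+1$ cuts fail in the real part. Pick points $y_1,\dots,y_{d+2}$, one from each of the segments that these cuts create, and take an affine dependence $(\alpha_j)$ of their real parts. Scale it so that a partial sum $\sum_{j\le l}\alpha_j$ of largest absolute value equals $1$. Then all $|\alpha_j|\le2$, and
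$$\sum_{j\le l}\alpha_jy_j=\sum_{j>l}(-\alpha_j)y_j.$$
Both sides are affine combinations of total weight at most $2(d+1)\le R$. So the $l$th of these cuts does not fail, a contradiction.

In a metric coordinate, suppose the gap $\rho_\xi(z_i,z_{i+1})$ is at most the diameter of one side of cut $i$. Then the coordinate of $z_i$ or of $z_{i+1}$ works for both sides, with constant $3$. So a failing cut has a gap strictly larger than every other gap, and there is at most one such cut. In total at most $D<R-1$ cuts fail. □

The next lemma uses Ramsey's theorem to make a point sequence homogeneous, as is done for Tverberg partitions in [9]. We identify a set of indices with the corresponding family of points.

**Lemma 4.** *For all $p,n$ there is a number $N(p,n)$, depending also on $R$ but not on $C$, with the following property. Let $Z$ be a family of at least $N(p,n)$ points, and let a point $q_J\in H_C(J)$ be given for every $p$-subset $J$ of $Z$. Then there are a point $u$ in the hull $H_R$ of the points $q_J$, and an $n$-subset $Z'$ of $Z$, such that $u\in H_{R^2C}(J)$ for every $J\subseteq Z'$ of size $R(R-1)p$.*

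*Proof.* Order $Z$ and put $s=Rp$. Split each subset of size $(R+1)s$ into consecutive parts $U<J<V$ of sizes $s$, $(R-1)s$ and $s$. Call the subset good if
$$H_{RC}(U)\cap H_{RC}(V)\subseteq H_{R^2C}(J).$$
By Ramsey's theorem, if $N(p,n)$ is large then there is a set $E$ of $2Rs+Rn$ indices in which either all such subsets are good or none is.

Suppose none is. Take blocks $U_1<\dots<U_R<V_1<\dots<V_R$ of size $s$ in $E$, and let $J_i$ be the union of the $R-1$ blocks between $U_i$ and $V_i$. There are points
$$u_i\in\big(H_{RC}(U_i)\cap H_{RC}(V_i)\big)\setminus H_{R^2C}(J_i).$$
For $j\ne i$, the set $J_i$ contains $U_j$ or $V_j$, so $u_j\in H_{RC}(J_i)$. By Lemma 3(e) and (a), some $u_i$ lies in $H_{R^2C}(J_i)$. This is a contradiction, so all the subsets are good.

Now take blocks $P_1<\dots<P_R$ of size $p$ in $E$. Leave $n$ indices of $E$ between consecutive blocks, and $s$ spare indices at each end. Apply Lemma 3(f) to $q_{P_1},\dots,q_{P_R}$, obtaining a cut $i$ and a common point $u$. Using spare indices, extend $P_1\cup\dots\cup P_i$ to an $s$-set $U$, and extend $P_{i+1}\cup\dots\cup P_R$ to an $s$-set $V$. Then $u\in H_{RC}(U)\cap H_{RC}(V)$. We can therefore take $Z'$ to be the indices between $P_i$ and $P_{i+1}$. □

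**Lemma 5.** *Fix $D,k,\gamma$. For every $L$ there is an $N\ge R$ such that for every $C\ge1$ there is a $K\ge1$ with the following property. Let $a\in S$ and $0<m\le r/K$. Suppose that*

- *$z_1,\dots,z_N$ are $(L,m)$-cheap on $I$,*
- *their pairwise distances are at least $r/C$, and*
- *$H_C(J)$ meets $B(a,Cr)$ for every $R$-subset $J$ of them.*

*Then for some coordinate $\xi$, some point of $S_\xi(a)\cap B(a,Kr)$ is $(L,Km)$-cheap on $I$ in the game restricted to $S_\xi(a)$.*

*Proof.* Define
$$\begin{aligned}
p_{L+2}&=R, & p_l&=R(R-1)\,p_{l+1},\\
n_0&=kp_0, & n_{l+1}&=N(p_{l+1},n_l),\\
C_{L+1}&=10R^2C^2, & C_l&=15R^2C_{l+1}.
\end{aligned}$$
Color each pair of the points by a coordinate that attains its distance. Choose $N\ge R$ so large that some $n_{L+2}$ points have all pairs of one color $\xi$, and discard the other points. Note that $N$ does not depend on $C$. Put $P=S_\xi(a)$ and
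$$K_0=\gamma C_0^\gamma,\qquad K=\max\{K_0N,\ 3RC,\ 8C(L+1),\ 2C_0\}.$$

A *copy* of $z_j$ is a point within $(L+1)m\le r/(8C)$ of $z_j$. Copies $y,y'$ of different points satisfy
$$r/(2C)\le\rho(y,y')\le2\rho_\xi(y,y').$$
In what follows, a family of copies always consists of copies of different points.

**Projection:** Let $u\in P$, $\sigma\le Cr$, $C'\ge2C^2$ and $p\ge2$. Suppose we have $N(p,n)$ copies such that $H_{C'}(J)$ meets $B(u,\sigma)$ for each $p$-subset $J$. Lemma 3(d) gives points $q_J\in H_{5C'}(J)\cap P\cap B(u,3\sigma)$. Lemma 4 and Lemma 3(b) then give a point $u'\in P\cap B(u,3R\sigma)$ and $n$ of the copies, such that $u'\in H_{5R^2C'}(J)$ for all their subsets $J$ of size $R(R-1)p$.

Say that $n_l$ copies *$l$-support* a point $u\in P$ if $u\in H_{C_l}(J)$ for all their $p_l$-subsets $J$. Apply projection to the $z_j$ themselves, with $u=a$, $\sigma=Cr$ and $C'=2C^2$. We get a point $u^*\in P\cap B(a,3RCr)$ that is $(L+1)$-supported by some of the $z_j$.

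**Transfer:** Suppose that copies $y_j$ $(l+1)$-support $u$, and that $y_j'$ are copies with $\rho(y_j,y_j')\le\nu\le m$. Apply Lemma 3(c), and then projection with $C'=3C_{l+1}$ and $\sigma=2C_{l+1}\nu\le r$. We find that some of the $y_j'$ $l$-support a point $u'$ with $\rho(u,u')\le6RC_{l+1}\nu\le C_0\nu$.

**Cheapness:** Let $\mu^j$ and $G_l^j$ certify that $z_j$ is cheap. Put $\mu=K_0\sum_j\mu^j$, so that $\mu(I)\le Km$. Let $G_l$ be the sets that $\mu$ defines inside $P$. We claim the following for $0\le l\le L$. If $u$ is $l$-supported by points $y_j\in G^j_l(t)\cap B(z_j,(L+1-l)m)$, then $u\in G_l(t)$.

Let $l=0$. If some $\mu_t^j\ge1$, then $G_0(t)=P$. Otherwise $f_t(y_j)\le\mu^j_t$ for all $j$. Consider one summand $f=\min\{g_1,\dots,g_k\}$ of $f_t$. At $p_0$ of the $kp_0$ points $y_j$, the minimum is attained by the same $g_i$. By tameness, $f(u)\le g_i(u)\le K_0\sum_jf(y_j)$. Adding over the summands gives $f_t(u)\le\mu_t$.

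For the step from $l$ to $l+1$, let $s\in I$. Each $y_j\in G^j_{l+1}(t)$ is within $\nu=\max_j\mu^j(s,t)\le m$ of a point $y_j'\in G^j_l(s)$. Transfer and the induction hypothesis give a point of $G_l(s)$ within $C_0\nu\le\mu(s,t)$ of $u$. This proves the claim.

Finally, for each $t\in I$ choose $y_j'\in G_L^j(t)\cap B(z_j,m)$, and apply transfer to $u^*$. By the claim, $B(u^*,C_0m)$ meets $G_L(t)$. So $u^*$ is the required point. □

## 4 Searching

In this section we prove Theorem 4 by induction on $D$. If $D=0$, then $S$ is a point, and $G_0(t)$ is empty unless $\mu_t\ge1$. So $L=0$ and $\varepsilon=1/2$ work.

Let $D\ge1$, and let $L^-,\varepsilon^-$ be the constants for $D-1$ coordinates. We fix further constants in the following order.

- $N$ is given by Lemma 5 for $L^-$, and $b=100(N+R)$.
- $K$ is given by Lemma 5 for $L^-$ and $C=2b$.
- $M$ is so large that every $R$-coloring of the $R$-subsets of an $M$-set has a monochromatic set of size $N+R$. Put $\Lambda=54Mb^2$.
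- $L'=L^-+2M$ and $L=L'+2M$.
- $\theta=\varepsilon^-/(Kb)$, $\ \delta_0=\theta/K$, $\ \delta=\delta_0/(100\Lambda^{2M})$, and $\varepsilon=\delta/\Lambda^{2M+1}$.

Level $n$ has time scale $T_n=b^n$ and radius $r_n=\theta T_n$. Note that $Kr_n=\varepsilon^-T_{n-1}$, so $r_n\le T_{n-1}$.

**Algorithm Description:** To *walk* from $x$ to $y$ means to move to $y$ and play $\lceil\rho(x,y)\rceil$ rounds there. A call of $\mathrm{Search}(n)$ begins at the current position $a$, which we call its *anchor*. $\mathrm{Search}(0)$ plays one round at $a$.

Let $n\ge1$. At any moment, a *candidate* is a point of $B(a,r_n)$ that is $(L',\delta T_n)$-cheap on the rounds played so far in this call. $\mathrm{Search}(n)$ does the following.

1. Call $\mathrm{Search}(n-1)$ repeatedly, until at least $T_n$ rounds have been played.
2. If every candidate is within $r_{n-1}/2$ of the current position, stop. In this case the call is *passive*. Otherwise it is *active*, and continues.
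3. For each coordinate $\xi$, walk to $a$ and play the inductive strategy in $S_\xi(a)$ for $T_{n-1}$ rounds.
4. Choose a maximal set of candidates with pairwise distances at least $r_{n-1}/2$. For each chosen point, walk to it and call $\mathrm{Search}(n-1)$ three times.
5. If there is still a candidate, walk to one.

A *triple* of level $n$ consists of three calls of $\mathrm{Search}(n)$ played back to back. Its anchor is the anchor of the first call. We identify calls and triples with their intervals of rounds.

The strategy for Theorem 4 is as follows. If $T<9$, stay at $a$. Otherwise choose $n$ with $9T_n\le T<9bT_n$, play a triple of level $n$ from $a$, and then stay put.

**Analysis Overview:** Suppose some point $q$ remains cheap. The searcher cannot play right next to $q$, so at some scale another cheap point must draw it away. That point was cheap during a period that the searcher began near $q$. Repeating the argument inside this period gives cheap points at many nested scales. Lemma 5 merges them into a cheap point in a slice, which Step 3 has ruled out.

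**Lemma 6.**

(a) *In an active call of level $n$ with anchor $a$, there are no $N$ points that are $(L^-,\delta_0T_n)$-cheap on the rounds of Step 3, are pairwise at least $r_{n-1}/2$ apart, and have $H_{2b}(J)\cap B(a,2br_n)\ne\emptyset$ for all their $R$-subsets $J$.*

(b) *A call of level $n$ plays between $T_n$ and $3T_n$ rounds, and its travel is at most its number of rounds.*

*Proof.* If the points in (a) existed, we could apply Lemma 5 with $r=r_n$, $C=2b$ and $m=\delta_0T_n=r_n/K$. We would get a point of some slice $S_\xi(a)$ that is within $\varepsilon^-T_{n-1}$ of $a$ and is $(L^-,\varepsilon^-T_{n-1})$-cheap in that slice throughout Step 3. This contradicts the guarantee of the strategy played in that slice.

For (b), use induction on $n$. The bound on travel holds for each walk, each subcall and each run of the inductive strategy. Step 1 takes at most $T_n+3T_{n-1}$ rounds, and hence so does the first walk back to $a$. The rest of Step 3 takes at most $2DT_{n-1}$ rounds. By (a), Step 4 chooses fewer than $N$ points. Each walk in Steps 4 and 5 has length at most $2r_n+9T_{n-1}\le11T_{n-1}$, and each triple takes at most $9T_{n-1}$ rounds. The total is at most
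$$2T_n+(6+2D+20N)T_{n-1}\le3T_n.\qquad\square$$

So the strategy fits into $T$ rounds and travels at most $T$. Also, Step 1 always makes at least $b/3\ge4$ subcalls.

We say that a call of level $n\ge1$ *splits* a point $q$ if the call is active, its anchor is within $r_n$ of $q$, and there are a triple $W$ of level $n-1$ inside the call and a point $z$, the *witness*, such that:

- the anchor of $W$ is within $r_{n-1}/2$ of $q$,
- $z$ is $(L',\delta T_n)$-cheap on $W$, and
- $r_{n-1}/4\le\rho(q,z)\le2r_n$.

**Lemma 7.** *Consider a call of level $n$ whose anchor is within $r_n$ of $q$, and on which $q$ is $(L',\delta T_n)$-cheap. Then $n\ge1$, and the call either splits $q$ or ends within $r_{n-1}/2$ of $q$.*

*Proof.* Lemma 1(c) excludes $n=0$, since $\theta+\delta<1$. The point $q$ is a candidate throughout the call. So a passive call ends within $r_{n-1}/2$ of $q$.

In an active call, maximality implies that Step 4 plays a triple $W$ anchored within $r_{n-1}/2$ of $q$. Step 5 ends at a candidate $z$, which is $(L',\delta T_n)$-cheap on $W$ and is within $2r_n$ of $q$. So either $\rho(q,z)<r_{n-1}/4$ or $z$ is a witness. □

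**Lemma 8.** *Let $W$ be a triple of level $n$ anchored within $r_n$ of $q$, and let $t$ be a round of its third call. Suppose that $q$ is $(L',\delta|J|/(9b))$-cheap on every interval $J$ with $t\in J\subseteq W$. Then $q$ is split by a call of some level $n'\le n$, and this call lies in an interval $J$ with $t\in J\subseteq W$ and $|J|\le9bT_{n'}$.*

*Proof.* We use induction on $n$. Since $|W|\le9T_n$, the point $q$ is $(L',\delta T_n/b)$-cheap on $W$. By Lemma 7 the hypotheses cannot hold for $n=0$.

Let $n\ge1$. If one of the three calls, or one of their direct subcalls, splits $q$, then we take $J=W$. So assume that none does. By Lemma 7, the second and third calls are anchored within $r_{n-1}/2$ of $q$.

Consider either of these two calls. Applying Lemma 7 in turn to its subcalls in Step 1 shows that $n\ge2$ and that each subcall ends within $r_{n-2}/2$ of $q$. Suppose the call were active. Then Step 2 would find a candidate at distance at least $r_{n-1}/2-r_{n-2}/2\ge r_{n-1}/4$ from $q$. This candidate would be a witness for the last three subcalls of Step 1, so the call would split $q$.

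Hence the second and third calls are passive. Together they consist of back-to-back calls of level $n-1$, all anchored within $r_{n-1}$ of $q$. The one that contains $t$ and its two predecessors form a triple, and the induction hypothesis applies to that triple. □

*Proof of Theorem 4.* If $T<9$, then $\varepsilon T<1/2$, and Lemma 1(c) gives the claim. Otherwise let $W_0$ be the triple that the strategy plays, and suppose that some $q_0\in B(a,\varepsilon T)$ is $(L,\varepsilon T)$-cheap.

**Collecting Witnesses:** For $i=0,\dots,2M$ we construct a triple $W_i$, a point $q_i$, and points $z^i_1,\dots,z^i_i$. Let $\tau_i$ be the time scale of the level of $W_i$. We maintain three properties.

1. The anchor of $W_i$ is within $\theta\tau_i/2$ of $q_i$.
2. The point $q_i$ is $(L-i,\ \Lambda^{i+1}\varepsilon\tau_i)$-cheap on $W_i$.
3. Each $z_j^i$ is $(L'-i,\ \Lambda^i\delta\tau_i)$-cheap on $W_i$.

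These hold for $i=0$, because $\varepsilon T\le9b\varepsilon\tau_0$. Put $\eta=\Lambda^{2M}\delta=\delta_0/100\le\theta/100$.

Given stage $i<2M$, apply Lemma 1(d) to its $i+1\le2M$ points, with $I=W_i$ and with $I'$ the third call of $W_i$. This gives a round $t$ and points $q_{i+1},z_1^{i+1},\dots,z_i^{i+1}$, each within $\eta\tau_i$ of its predecessor. On every interval $J$ with $t\in J\subseteq W_i$,
$$q_{i+1}\text{ is }(L-i-1,\ 6M\Lambda^{i+1}\varepsilon|J|)\text{-cheap},\tag{1}$$
$$z_j^{i+1}\text{ is }(L'-i-1,\ 6M\Lambda^i\delta|J|)\text{-cheap for }j\le i.\tag{2}$$

We have $L-i-1\ge L'$ and $6M\Lambda^{i+1}\varepsilon\le\delta/(9b)$, and the anchor of $W_i$ is within $\theta\tau_i$ of $q_{i+1}$. So Lemma 8 gives a call $I_{i+1}$, of some level $n_{i+1}$, that splits $q_{i+1}$. Let $W_{i+1}$ and $z^{i+1}_{i+1}$ be the corresponding triple and witness. Then $\tau_{i+1}=T_{n_{i+1}-1}\le\tau_i/b$.

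The call $I_{i+1}$ lies in an interval $J$ as above with $|J|\le9b^2\tau_{i+1}$. Since $\Lambda=54Mb^2$, statements (1) and (2) give properties 2 and 3 for the old points, and they do so on all of $I_{i+1}$. Property 1, and property 3 for the new witness, follow from the definition of splitting.

**The Contradiction:** Write $q=q_{2M}$ and $z_j=z_j^{2M}$, and let $a_i$ be the anchor of $I_i$. After stage $i\ge1$, each point moves by at most
$$\eta(\tau_i+\tau_{i+1}+\cdots)\le2\eta\tau_i\le r_{n_i-1}/50.$$
So for $1\le i\le2M$ we have
$$\rho(q,a_i)\le2r_{n_i}\qquad\text{and}\qquad r_{n_i-1}/5\le\rho(q,z_i)\le3r_{n_i}.\tag{3}$$
Since $3\eta\tau_i\le\delta_0T_{n_i}$, Lemma 1(a) also shows that
$$z_j\text{ is }(L^-,\delta_0T_{n_i})\text{-cheap on }I_i\text{ for all }j<i.\tag{4}$$

The levels $n_i$ strictly decrease. Keep only the $M$ even indices. For even $j<j'<i$, the bounds (3) give
$$\rho(z_j,z_{j'})\ge r_{n_j-1}/5-3r_{n_j-2}\ge r_{n_j-2}\ge r_{n_i}.\tag{5}$$

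Color each $R$-subset of the even indices by a cut that Lemma 3(f) provides for its points. There is a monochromatic set $E$ of size $N+R$, with common cut $s$. Let $Y$ consist of the last $R-s$ elements of $E$, let $i=\min Y$, and let $Z$ consist of the first $N$ elements of $E$.

Let $J$ be any $R$-subset of $Z$. The first $s$ elements of $J$, together with $Y$, form an $R$-subset of $E$. So $H_R(J)$ meets $H_R(Y)$. By (3) and Lemma 3(b),
$$H_R(Y)\subseteq B(q,3Rr_{n_i})\subseteq B(a_i,2br_{n_i}).$$
Together with (4) and (5), this shows that the points of $Z$ contradict Lemma 6(a) for the active call $I_i$. □

## 5 Lower Bounds

In this section we prove the negative halves of Theorems 1 and 2. The distance is again Euclidean.

A *scenario* is a finite rooted tree with a request at each non-root node and a positive probability on each leaf. A *policy* assigns the origin to the root and a feasible point to each other node. Its cost is the expected cost along the path to a random leaf. A family of requests is *hard* if, for every $c$, it has a scenario in which the infimum cost of a policy exceeds $c\cdot\mathbb{E}[\mathrm{Opt}]$.

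Every deterministic online algorithm defines a policy. In both of our problems an instance can be magnified so that all costs are multiplied by the same arbitrarily large factor. So hardness excludes randomized competitive algorithms, whatever their additive constant.

**Lemma 9.** *The nonempty finite subsets of $[0,1]$ form a hard family.*

*Proof.* On every $m$-point metric space, the randomized competitive ratio of the $(m-1)$-server problem is $\Omega(\log m)$ [6]. By following the unoccupied point, we can view that problem as chasing complements of single points. Take $m$ points of $[0,1]$ that include $0$, with $m$ so large that this ratio exceeds $c$.

Suppose that for every $n$ some randomized algorithm paid at most $c\cdot\mathrm{Opt}$ in expectation on all inputs of length $n$. Shorter inputs can be padded by repeating their last request, so compactness would give a single such algorithm for all inputs. Hence for some $n$ there is no such algorithm. The minimax theorem, applied to the finite game whose payoff is the online cost minus $c\cdot\mathrm{Opt}$, gives a distribution on inputs. Its tree of prefixes is the required scenario. □

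Nonempty closed sets $\mathcal{F}^n$ *converge* to a closed set $\mathcal{F}$ if $\rho(x,\mathcal{F}^n)\to\rho(x,\mathcal{F})$ for every $x$. A set is *derivable* from a family if it is obtained in finitely many steps, each of which takes nonempty limits or nonempty finite intersections.

**Lemma 10.** *If the sets derivable from a family form a hard family, then the family itself is hard.*

*Proof.* A scenario uses finitely many sets, so it suffices to undo one step. Replace each limit by its $n$th approximant. Replace each intersection by a path of nodes that lists the intersected sets $n$ times. Every old offline solution can be followed at an extra cost that tends to $0$ as $n\to\infty$.

Now take policies of bounded cost for a subsequence of the new scenarios. Their points are bounded. For each intersection, some pass through the list has movement $O(1/n)$. Keep one point of that pass and drop the other points of the path, which does not increase the cost. Along a further subsequence, the retained points converge to a policy for the old scenario. So the lower limit of the optimal policy costs is at least the old optimal policy cost, and the strict inequality persists for large $n$. □

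**Lemma 11.** *Let $Q\subseteq\mathbb{R}^n$ be closed and semialgebraic, and not a finite union of flats. Then there is an $s\le n-1$ such that, in $\mathbb{R}^2\times\mathbb{R}^s$, every set $H\times\{0\}$ with $H$ a closed half-plane is derivable from affine preimages of $Q$.*

*Proof.* Write $H=\{\ell\ge0\}$, where $\ell$ is a nonconstant affine function on $\mathbb{R}^2$. The set $Q$ is a finite disjoint union of connected smooth submanifolds, called strata, such that the closure of a stratum adds only strata of smaller dimension [4, Section 9.1]. Call a stratum maximal if it lies in the closure of no other. Maximal strata are open in $Q$, and their closures cover $Q$. We consider two cases.

In the first case every maximal stratum is an open subset of a flat. These flats cover $Q$, so one of them is not contained in $Q$. In that flat, take a line through a point of the stratum and a point outside $Q$. The line meets $Q$ in a finite union of points and closed intervals, which contains a nondegenerate interval and is not the whole line. So we can parametrize the line in such a way that this set $Q'$ agrees with $[0,\infty)$ near $0$. The preimages $\{\eta\ell\in Q'\}$ converge to $H$ as $\eta\downarrow0$, and we take $s=0$.

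In the second case some maximal stratum, of dimension $m$, has a point with nonzero second fundamental form. Then $1\le m\le n-1$. Put $s=n-m$. In suitable affine coordinates, $Q$ agrees near the origin with the graph of a map $\psi$ from $\mathbb{R}^m$ to $\mathbb{R}^s$ that satisfies $\psi(te_1)=t^2e_1+o(t^2)$. Denote the coordinates of the auxiliary space $\mathbb{R}^s$ by $(t,w)$, with $w\in\mathbb{R}^{s-1}$. For $\beta,\eta>0$, consider the affine map
$$(x,y,t,w)\longmapsto\big(\eta t\,e_1/\beta,\ \ \eta^2\ell(x,y),\ \ \eta^2w\big).$$
As $\eta\downarrow0$, the preimages of $Q$ converge to $\{t^2=\beta^2\ell(x,y),\ w=0\}$. As $\beta\downarrow0$, these sets converge to $H\times\{0\}$. □

*Proof of Theorem 1.* The positive half was shown in Section 2. In the remaining case, $\Gamma$ has a member that is not a finite union of flats, and a member $Q$ that is not convex. Apply Lemma 11 to the first. We may work in $\mathbb{R}^{2+s}$, since $2+s\le d$ and requests can ignore any further coordinates. By taking intersections, every convex polygon in $\mathbb{R}^2\times\{0\}$ is derivable, including degenerate ones.

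Since $Q$ is closed and not convex, it has two distinct points whose open segment misses $Q$. So for each $\beta>0$ there is a request that, within the strip $0\le y\le\beta$, allows exactly $y=0$ and $y=\beta$. Following the quadrilateral gadget of [8], intersect this request with the convex hull of two segments $I_0\times\{0\}$ and $I_1\times\{\beta\}$. The result is the union of the two segments.

Letting $\beta\downarrow0$, we derive any union $I_0\cup I_1$ of two compact intervals on the $x$-axis. Intersections of such unions give every nonempty finite subset of the axis. Lemmas 9 and 10 complete the proof. □

*Proof of Theorem 2.* The positive half is Corollary 1(a). Suppose there is no common $\kappa$, and let $n\ge2$. Then some member of $\Gamma$, restricted to a line, is a convex function $\psi$ such that $m(t)=\max_{[0,t]}\psi$ satisfies $m(2)>n^{2n}m(1)$.

It follows that $m(t+1/n)>n^2m(t)$ for some $t\in\{1,1+1/n,\dots,2-1/n\}$. By convexity, $\psi\ge m(t+1/n)$ on $[t+1/n,\infty)$. Shifting and scaling $\psi$ gives a function $\chi_n$ with
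$$\chi_n\le1/n\ \text{ on }[-1,0],\qquad\chi_n\ge n\ \text{ on }[1/n,\infty).$$

Consider the sets $(-\infty,u]$, $[v,\infty)$ and $(-\infty,u]\cup[v,\infty)$, with $u,v\in[0,1]$. By Lemmas 9 and 10 they form a hard family on the line, and offline solutions may be assumed to stay in $[0,1]$. Fix a scenario for a given $c$. Replace these three kinds of sets by the requests
$$\chi_n(x_1-u),\qquad\chi_n(v-x_1),\qquad\min\{\chi_n(x_1-u),\ \chi_n(v-x_1)\}.$$

The offline cost grows by $O(1/n)$. For large $n$, a policy of bounded cost pays less than $n$ at each node, so the first coordinate of each of its points is within $1/n$ of the original set. Along a subsequence these first coordinates converge to a policy for the original scenario. So the strict inequality persists for large $n$, and the requests with $k=2$ form a hard family. □
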